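\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{prob}{Approximation-Problem (AP$_q$)}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\mb}{\mathbb}
\newcommand{\mc}{\mathcal}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ie}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\Fkt}[1]{\mc{G}(#1)}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Near-Optimal $RH_q$-Approximation of Unstable Descriptor Systems
without Increasing the Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
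\maketitle

\begin{abstract}
Consider a regular continuous-time descriptor system of order $n$ without imaginary eigenvalues. It is known to have a best stable approximation of order at most $n$ in $L_2$ and in $L_\infty$. We treat all norms $L_q$, $1\le q\le\infty$, with matrices measured in the Schatten $q$-norm. For each $q$ there is a stable system of order at most $n$ whose error is at most twice the infimum over stable systems of all orders. The factor is $1$ for $q\in\{1,2,\infty\}$, and for any other $q$ the infimum need not be attained. For $q\to\infty$ the best possible factor is $1+\Theta(\log q/q)$. Moreover, a single stable system of order at most $n$ is optimal up to the factor $14$ for all $q\in[2,\infty]$ simultaneously. The constants do not depend on the system or its dimensions. For a fixed $q\in(2,\infty)$ the approximation is obtained from a convex program and an explicit formula, without balancing.
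\end{abstract}

\section{Introduction}

Let $S=(E,A,B,C,D)$ be a real descriptor system
\[
 E\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t)
\]
of order $n$ with $m$ inputs, $p$ outputs and transfer function $\Fkt{S}(s)=C(sE-A)^{-1}B+D$. We assume that $sE-A$ is invertible for all $s\in\ie\mb R$. Model reduction and identification often deliver an unstable $S$ although the underlying process is stable. One then wants to replace $S$ by a nearby stable system, and the replacement should not have more states than $S$.

K\"ohler \cite{Koe} solved this problem for the norms of $L_2$ and $L_\infty$, building on \cite{Glo} and \cite{SCL}. In both cases a best stable approximation of order at most $n$ exists and can be written down without a balanced realization. The two solutions behave very differently. The first one, the stable part of $S$, does not control the peak error up to any fixed factor. The error of the second one does not decay at high frequencies. The norms
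\begin{equation}\label{eq:norm}
 \|f\|_q:=\Bigl(\frac1{2\pi}\int_{-\infty}^\infty
 \tr\bigl[(f(\ie\omega)^*f(\ie\omega))^{q/2}\bigr]\,d\omega\Bigr)^{1/q}
\end{equation}
connect the two criteria. Let $d_q$ be the infimum of $\|\Fkt S-\Fkt{\wh S}\|_q$ over all stable systems $\wh S$ of arbitrary order.

Much is known if the order is not restricted. Scalar best approximations of rational functions in $L_q$ were described in \cite{MR}. They contain fractional powers and are in general not rational. Formulas for the distance in terms of Hankel operators are given in \cite{BS} and, for matrix functions with the pointwise spectral norm, in \cite{BNP}. Analytic functions that are near-best in several norms at once are provided by interpolation theory \cite{Jon,KLW,Pis,Jan}, in general with no bound on their degree.

For approximations of order at most $n$ we know of two estimates. First, the stable part of $S$ is optimal up to the norm of the Riesz projection on $L_q$. This norm is $1/\sin(\pi/q)$ already for scalar functions \cite{HV}, so it is unbounded for $q\to1$ and $q\to\infty$. Second, the central solution with $L_\infty$-error at most $\gamma>d_\infty$ has $L_2$-error at most $\gamma(\gamma^2-d_\infty^2)^{-1/2}d_2$. This is the bound of Kaftal, Larson and Weiss \cite{KLW}, see also \cite{FF}. We show in Section~\ref{sec:app} that in $L_q$ the central solutions can lose a factor proportional to $q$, however $\gamma$ is chosen.

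Our main result, Theorem~\ref{thm:main}, extends the result of \cite{Koe} to all $q$. It provides stable systems of order at most $n$ with the following errors.
\begin{enumerate}[(a)]
\item For each $q\in[1,\infty]$ there is one with error at most $c_qd_q$, where $c_q\le2$ and $c_1=c_2=c_\infty=1$. For $4<q<\infty$ we also have $c_q\le(15q)^{1/q}$.
\item For each stable $\wh S$ of any order there is one whose error is at most twice that of $\wh S$, for all $q\in[2,\infty]$ simultaneously.
\item For each $\gamma>d_\infty$ there is one with $L_\infty$-error at most $\gamma$ and $L_q$-error at most $14\gamma(\gamma^2-d_\infty^2)^{-1/2}d_q$ for all $q\in[2,\infty]$. If no $\gamma$ is prescribed, the factor is $14$.
\end{enumerate}
Some loss is unavoidable. For $q\notin\{1,2,\infty\}$ the infimum $d_q$ need not be attained by a system of any order, and for large $q$ the factor in (a) cannot be smaller than $q^{1/(6q)}$ (Theorem~\ref{thm:sharp}). We do not claim that the numbers $2$ and $14$ are optimal.

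For $q>2$ we keep the formula of \cite{Koe}, but we replace $C^\top C$ in the Lyapunov equation for the observability Gramian by a free positive semidefinite matrix $W$. The main step is to show that a good $W$ exists. We cut off the error of an arbitrary competitor at each height $t>0$ by an outer matrix function. Each cut-off changes only the output matrix of the antistable part, and an average over $t$ collects all heights in one matrix $W$. Cutting off by outer functions is a familiar tool in the interpolation of Hardy spaces, see \cite{Kis}. The new point is its use for a single state space of dimension $n$.

Section~\ref{sec:pre} contains the tools on Gramians, projections and factorizations. In Section~\ref{sec:appr} we state the problem and prove the main result. Section~\ref{sec:app} gives an algorithm and the two examples mentioned above.

\section{Preliminaries}\label{sec:pre}

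The Euclidean norm is $|\cdot|$, the spectrum of a matrix $Z$ is $\sigma(Z)$, and its singular values are $\mu_1(Z)\ge\mu_2(Z)\ge\dots$. Hermitian matrices are ordered by semidefiniteness. We write $x_+:=\max\{x,0\}$. An integral without limits means $\int f:=\frac1{2\pi}\int_{\mb R}f(\ie\omega)\,d\omega$.

The space $L_q$ of matrix functions on $\ie\mb R$ carries the norm \eqref{eq:norm}, and $\|f\|_\infty$ is the essential supremum of $\mu_1(f)$. For $q=2$ and $q=\infty$ these are the norms of \cite{Koe}. Let $H_q$ be the Hardy space of the right half-plane, and let $\Pi_+$ and $\Pi_-$ be the orthogonal projections of $L_2$ onto $H_2$ and $H_2^\perp$. A function is \emph{real} if $f(\bar s)=\overline{f(s)}$. The real rational functions in $H_q$ form the space $RH_q$.

\begin{defn}
The set $\mb S^0_{n,p,m}$ consists of the real systems $(E,A,B,C,D)$ with $n$ states, $p$ outputs and $m$ inputs for which $sE-A$ is invertible on $\ie\mb R$. Such a system is \emph{stable} if $sE-A$ is invertible for $\Re s\ge0$. It is \emph{antistable} if $E$ is invertible and $sE-A$ is invertible for $\Re s\le0$. The parallel connection is denoted by $S_1\oplus S_2$. It adds the orders and the transfer functions.
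\end{defn}

\begin{defn}\label{def:gram}
Let $(I,A,B,C,0)$ be antistable and let $W\ge0$ be a real matrix. We put $\Phi(s):=(sI-A)^{-1}B$ and define $P\ge0$, $Y_W\ge0$ and $r(W)$ by
\[
 AP+PA^\top=BB^\top,\qquad A^\top Y_W+Y_WA=W,\qquad r(W):=\max\sigma(PY_W).
\]
\end{defn}

We have $\int\Phi\Phi^*=P$, and the range of $P$ is the controllable subspace. For $c\geq0$, the inequality $r(W)\le c$ is equivalent to $PY_WP\le cP$. In particular, $r$ is subadditive. The largest Hankel singular value is $\sigma_1:=r(C^\top C)^{1/2}$.

\begin{lem}\label{lem:hank}
In the situation of Definition~\ref{def:gram} the following hold.
\begin{enumerate}[(a)]
\item For every real $h\in H_2+H_\infty$ with $p$ columns there is a real matrix $C_h$ with $\Pi_-(hC\Phi)=C_h\Phi$.
\item For $y\in\mb R^n$ let $u_y(s):=B^\top(sI+A^\top)^{-1}y$. Then $\|u_y\|_2^2=y^\top Py$. If $g\in L_2$ and $\Pi_-g=K\Phi$ with a real matrix $K$, then
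\[
 y^\top PY_{K^\top K}Py=\|K(sI-A)^{-1}Py\|_2^2\le\|gu_y\|_2^2 .
\]
\end{enumerate}
\end{lem}
\begin{proof}
(a) The function $\Pi_-(hC\Phi)$ is the sum of the principal parts of $hC\Phi$ in the right half-plane. By the resolvent identity it equals $C_h\Phi$ with $C_h=\frac1{2\pi\ie}\oint h(z)C(zI-A)^{-1}dz$, where the contour surrounds $\sigma(A)$.

(b) The two equalities are the integral formulas for the Gramians. From $BB^\top=P(sI+A^\top)-(sI-A)P$ we get $\Phi u_y=(sI-A)^{-1}Py-P(sI+A^\top)^{-1}y$. Since $u_y\in H_\infty$, this gives $\Pi_-(gu_y)=\Pi_-(K\Phi u_y)=K(sI-A)^{-1}Py$.
\end{proof}

We need a bound for $\Pi_-$ that is independent of the size of the matrices. It follows from the classical squaring argument of M.~Riesz and Cotlar.

\begin{lem}\label{lem:riesz}
For $\frac43\le q\le4$ and $f\in L_2\cap L_q$ we have $\|\Pi_-f\|_q\le2^{|1-2/q|}\|f\|_q$.
\end{lem}
\begin{proof}
By duality and complex interpolation (see \cite{PX}) it suffices to consider $q=4$ and rational $f$. Put $g:=\Pi_+f$, $h:=\Pi_-f$, $\alpha:=\|h\|_4^2$ and $\beta:=\|g\|_4^2$. We may assume $c:=\|gh^*\|_2^2\le\|h^*g\|_2^2$, since otherwise we use $f^*f$ instead of $ff^*$ below. Because $gh^*\in H_2$, we have $\|gh^*+hg^*\|_2^2=2c$. Also $\|gg^*+hh^*\|_2^2=\alpha^2+\beta^2+2\|h^*g\|_2^2$. Hence
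\[
 \|f\|_4^2=\|ff^*\|_2\ge\sqrt{\alpha^2+\beta^2+2c}-\sqrt{2c}.
\]
The right side decreases in $c$, and $c\le\alpha\beta$ by H\"older's inequality. Thus $\|f\|_4^2\ge\alpha+\beta-\sqrt{2\alpha\beta}\ge\alpha/2$.
\end{proof}

The next two factorizations are standard.

\begin{thm}[\cite{WM}, {\cite[Chapter 13]{ZDG}}]\label{thm:fac}\
\begin{enumerate}[(a)]
\item If $V>0$ is real and $V,V^{-1}\in L_\infty$, then $V=ww^*$ for a real $w$ with $w,w^{-1}\in H_\infty$.
\item Let $g\in H_2^\perp$ be real rational of McMillan degree at most $n$. Then there is a real rational $\Theta\in H_\infty$ of McMillan degree at most $n$, unitary on $\ie\mb R$, with $\Theta g\in H_2$. The poles of $\Theta$ are the negatives of the poles of $g$.
\end{enumerate}
\end{thm}

The cut-off functions will come from the following form of Szeg\H o's formula.

\begin{lem}\label{lem:cut}
Let $V=I+R$ with a real $R\in L_1\cap L_\infty$, $R\ge0$. Then there is a real $\Omega\in H_\infty$ such that
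\[
 \Omega^*\Omega=V^{-1}\ \text{ on }\ie\mb R,\qquad
 \|I-\Omega\|_2^2=\int\tr\bigl(V^{-1}-I+\log V\bigr),
\]
and $I-\Omega\in L_2$ depends continuously on $R\in L_1\cap L_\infty$.
\end{lem}
\begin{proof}
The operator $h\mapsto\Pi_+(hV)$ on $H_2$ is self-adjoint and bounded below by the identity. So $\Pi_+(hV)=-\Pi_+R$ has a unique solution $h\in H_2$. It is real and depends continuously on $R$. Put $\Omega:=I+h$. Then $\Omega V=I+k^*$ with $k\in H_2$, and
\[
 \Omega V\Omega^*-I=h+k+hk\in H_2+H_1 .
\]
This function is Hermitian, so its Fourier transform vanishes on both half-lines. Hence $\Omega V\Omega^*=I$. It follows that $\Omega^*\Omega=V^{-1}$ and $\Omega^{-1}=I+k$. Both $\Omega$ and $\Omega^{-1}$ are bounded on $\ie\mb R$ and therefore lie in $H_\infty$.

Consequently $v:=2\log|\det\Omega|-2\Re\tr h$ is a bounded harmonic function in the right half-plane. Its boundary values
\[
 v=\tr(h^*h)-\tr\bigl(V^{-1}-I+\log V\bigr)
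\]
are integrable. By Poisson's formula, $xv(x)\to2\int v$ as $x\to+\infty$. On the other hand, $v(x)=O(\mu_1(h(x))^2)=o(1/x)$ because $h\in H_2$. Thus $\int v=0$.
\end{proof}

\section{Near-optimal stable approximations}\label{sec:appr}

\subsection{Problem statement}

\begin{prob}
Let $q\in[1,\infty]$ and $S\in\mb S^0_{n,p,m}$. Find a stable system $\wt S$ of order at most $n$ such that
\[
 \|\Fkt S-\Fkt{\wt S}\|_q\le c\,d_q,\qquad
 d_q:=\inf_{\wh S\ \mathrm{stable}}\|\Fkt S-\Fkt{\wh S}\|_q ,
\]
with a small factor $c\ge1$. The order of $\wh S$ is not restricted.
\end{prob}

\begin{thm}[{\cite[Theorems 3.1, 3.2 and 3.16]{Koe}}]\label{thm:koe}
For $S\in\mb S^0_{n,p,m}$ there are a stable $S_+$ and an antistable $S_-=(E_-,A_-,B_-,C_-,0)$, whose orders add up to $n$, with $\Fkt S=\Fkt{S_+\oplus S_-}$. We have $d_2=\|\Fkt{S_-}\|_2$, and $d_\infty$ is the largest Hankel singular value $\sigma_1$ of $S_-$. The problems \textup{(AP$_2$)} and \textup{(AP$_\infty$)} are solvable with $c=1$.
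\end{thm}

Adding or subtracting $\Fkt{S_+}$ preserves stability. Hence $S$ and $S_-$ have the same $d_q$ for every $q$, and a solution $\wt S$ for $S_-$ gives the solution $S_+\oplus\wt S$ for $S$. Multiplying the state equation of $S_-$ by $E_-^{-1}$, we may therefore assume until Theorem~\ref{thm:main} that
\[
 S=(I,A,B,C,0)\text{ is antistable of order $n$},\qquad G:=\Fkt S=C\Phi\ne0 .
\]
We do not assume that $S$ is minimal. Let
\[
 \mc F:=\{f\in L_2\cap L_\infty;\ f\text{ real},\ \Pi_-f=G\}.
\]
For $q<\infty$, the errors $G-\Fkt{\wh S}\in L_q$ of stable systems $\wh S$ are exactly the rational functions in $\mc F\cap L_q$.

\subsection{\texorpdfstring{$RH_q$-approximations for $1\le q\le4$}{Approximations for q between 1 and 4}}

In this range projections suffice. For $q$ near $1$ we apply them to the two factors in a factorization of Riesz--Sarason type \cite{Sar}.

\begin{thm}\label{thm:small}
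The problem \textup{(AP$_q$)} is solvable with $c=2^{|1-2/q|}$ if $\frac43\le q\le4$, and with $c=4^{1-1/q}$ if $1\le q\le2$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:riesz} the zero function gives the first statement.

Let $1\le q\le2$ and let $f\in\mc F\cap L_q$ be rational. We may assume $f(s)=O(s^{-2})$ at infinity. This is automatic for $q=1$. For $q>1$ we subtract $K/(s+k)$, where $K=\lim_{s\to\infty}sf(s)$. The $L_q$-norm of this term tends to $0$ as $k\to\infty$.

For $\eps>0$ write $|s+1|^2(ff^*)^{1/2}+\eps I=ww^*$ as in Theorem~\ref{thm:fac}(a). Put $f_1:=w/(s+1)\in H_2\cap H_\infty$ and $f_2:=f_1^{-1}f\in L_2\cap L_\infty$. Then $f_1f_1^*=(ff^*)^{1/2}+\eps|s+1|^{-2}I$ and $f_2^*f_2\le(f^*f)^{1/2}$. Therefore
\[
 \|f_1\|_{2q}^2\le\|f\|_q+O(\eps),\qquad\|f_2\|_{2q}^2\le\|f\|_q .
\]
Since $\Pi_-((s+1)f)=C(A+I)\Phi$, Lemma~\ref{lem:hank}(a) gives $g_2:=\Pi_-f_2=C_2\Phi$ with a real $C_2$. Choose $\Theta$ for $g_2$ as in Theorem~\ref{thm:fac}(b), with a minimal realization $(I,A_\Theta,B_\Theta,C_\Theta,D_\Theta)$, and put
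\[
 g_1:=\Pi_-(f_1\Theta^*)\,\Theta=f_1-\Pi_+(f_1\Theta^*)\,\Theta\in H_2 .
\]
Lemma~\ref{lem:hank}(a), with the half-planes interchanged, shows that $g_1=\Pi_+g_1=C_1(sI-A_\Theta)^{-1}B_\Theta$ with a real $C_1$. The rational function $\wt f:=g_1g_2$ lies in $\mc F$, because
\[
 f-\wt f=f_1\,\Pi_+f_2+\Pi_+(f_1\Theta^*)\,\Theta g_2\in H_2 .
\]
If $Z$ solves $A_\Theta Z-ZA=B_\Theta C_2$, then $\wt f-G=\Pi_+\wt f=C_1(sI-A_\Theta)^{-1}ZB$. So $\wt f$ is the error of a stable system of order at most $n$. H\"older's inequality and Lemma~\ref{lem:riesz} with the exponent $2q$ give
\[
 \|\wt f\|_q\le\|g_1\|_{2q}\|g_2\|_{2q}\le4^{1-1/q}\bigl(\|f\|_q+O(\eps)\bigr).
\]
Now let $\|f\|_q\to d_q$ and $\eps\to0$. All the functions $\wt f$ have their poles in $\sigma(A)\cup\sigma(-A)$, each of order at most $n$. They thus lie in a finite-dimensional subspace of $L_q$, and a subsequence converges. The bound on the McMillan degree of $\wt f-G$ is a bound on the rank of a Hankel matrix, so it passes to the limit.
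\end{proof}

\subsection{A family of stable systems}

For a real $W\ge0$ with $r(W)<1$ and $Y:=Y_W$ we define
\begin{equation}\label{eq:SW}
 S_W:=\bigl(I-YP,\ -A^\top-YAP,\ YB,\ -CP,\ 0\bigr).
\end{equation}
The choice $W=0$ gives the optimal $RH_2$-approximation. The choice $W=\gamma^{-2}C^\top C$ gives the transfer function of the central solution in \cite[Theorem 3.7]{Koe}. In general, \eqref{eq:SW} is the central solution for the auxiliary output matrix $W^{1/2}$, read out through $C$. Accordingly, the first inequality below is the usual one \cite{Glo,SCL}. The second is a matrix form of the estimate in \cite{KLW,FF}, similar to the covariance bound in \cite{BH}.

\begin{lem}\label{lem:central}
The system $S_W$ is stable. Moreover, $G-\Fkt{S_W}=CX$ for a strictly proper rational function $X$ with
\[
 X^*WX\le I\ \text{ on }\ie\mb R,\qquad\int XX^*\le\frac{P}{1-r(W)} .
\]
\end{lem}
\begin{proof}
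Put $\wh P:=P(I-YP)^{-1}$, $\wh Y:=Y-YPY$ and $\wh A:=A^\top+W\wh P$. From $r(W)<1$ we get $\wh Y\ge0$ and
\[
 0\le\wh P=P^{1/2}(I-P^{1/2}YP^{1/2})^{-1}P^{1/2}\le P/(1-r(W)).
\]
The two Lyapunov equations give $\wh A(I-YP)=A^\top+YAP$ and then
\begin{equation}\label{eq:lyap}
 \wh A\wh Y+\wh Y\wh A^\top=W+YBB^\top Y .
\end{equation}
Suppose $\wh A^\top x=\lambda x$ with $\Re\lambda\le0$. By \eqref{eq:lyap} we have $Wx=0$, hence $Ax=\lambda x$ and $x=0$. The pencil of $S_W$ is
\[
 L(s):=sI+A^\top-Y(sI-A)P=(sI+\wh A)(I-YP),
\]
so $S_W$ is stable. Its error is $CX$ with
\[
 X:=\Phi+PL^{-1}YB=\Phi+\wh P(sI+\wh A)^{-1}YB .
\]
By \eqref{eq:lyap} the Gramian of the pair $(\wh A,YB)$ is at most $\wh Y$. The two summands of $X$ lie in $H_2^\perp$ and $H_2$. Therefore $\int XX^*\le P+\wh P\wh Y\wh P=P+PY\wh P=\wh P$.

Finally, let $s\in\ie\mb R$ and $\xi\in\mb C^m$. Put $z:=L(s)^{-1}YB\xi$, $x:=X(s)\xi$ and $b:=(sI-A)x=B\xi+(sI-A)Pz$. Then $(sI+A^\top)z=Yb$ and $x^*(sI+A^\top)=-b^*$. Hence
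\[
 x^*Wx=-2\Re x^*Yb=2\Re z^*b=2\Re z^*B\xi-|B^\top z|^2\le|\xi|^2 .\qedhere
\]
\end{proof}

From now on we write $\theta:=2/q$. The next condition turns the two inequalities of Lemma~\ref{lem:central} into a bound in $L_q$.

\begin{defn}
Let $2<q<\infty$. A pair $(W,M)$ of real positive semidefinite $n\times n$ matrices is \emph{$q$-admissible} if $r(W)\le1$ and
\begin{equation}\label{eq:adm}
 |Cx|^2\le(x^*Mx)^\theta(x^*Wx)^{1-\theta}\qquad\text{for all }x\in\mb C^n .
\end{equation}
\end{defn}

\begin{lem}\label{lem:bound}
Let $(W,M)$ be $q$-admissible and $a,b>0$. If $W'\ge aW$ and $r(W')\le1-b$, then
\[
 \|G-\Fkt{S_{W'}}\|_q^q\le a^{1-q/2}\,b^{-1}\tr(MP).
\]
\end{lem}
\begin{proof}
Let $X$ belong to $W'$ as in Lemma~\ref{lem:central}. For unit vectors $\xi$, \eqref{eq:adm} gives $|CX\xi|^q\le a^{1-q/2}\,\xi^*X^*MX\xi$ on $\ie\mb R$. By the minimax principle, $\mu_k(CX)^q\le a^{1-q/2}\mu_k(X^*MX)$ for every $k$. We sum over $k$, integrate and use $\int XX^*\le P/b$.
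\end{proof}

\subsection{\texorpdfstring{$RH_q$-approximations for $2<q<\infty$}{Approximations for q greater than 2}}

The following theorem is the main step. It converts an arbitrary error function into admissible pairs.

\begin{thm}\label{thm:key}
Let $f\in\mc F$.
\begin{enumerate}[(a)]
\item There is a matrix $W$ such that for every $q\in(2,\infty)$ some pair $(W,M)$ is $q$-admissible with $\tr(MP)\le\lambda_q\|f\|_q^q$. Here $\lambda_q<2^{q/2}$ depends only on $q$.
\item For every $q\in(2,\infty)$ there is a $q$-admissible pair with $\tr(MP)\le11\,\|f\|_q^q$.
\end{enumerate}
\end{thm}
\begin{proof}
Fix $N>2$ and put $\nu:=N/(N-2)$. We will take $N=4$ for (a) and $N=q$ for (b).

\emph{Step 1: the cut-offs.} For $t>0$ let $V_t:=I+\bigl((ff^*/t^2)^{N/2}-I\bigr)_+$, defined by the functional calculus. The function $V_t-I$ is bounded and vanishes outside the set $\{\mu_1(f)>t\}$, which has finite measure. It depends continuously on $t$ in $L_1\cap L_\infty$. Let $\Omega_t$ belong to $V_t$ as in Lemma~\ref{lem:cut}. Since $f-G\in H_2$, Lemma~\ref{lem:hank}(a) gives real matrices $C_t$ with
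\begin{equation}\label{eq:Ct}
 \Pi_-(\Omega_tf)=C_t\Phi,\qquad\Pi_-\bigl((I-\Omega_t)f\bigr)=(C-C_t)\Phi .
\end{equation}
These equations involve only the restriction of $C_t$ to the range $\mc R$ of $P$, and they determine it. This restriction is bounded and continuous in $t$. On $\mc R^\perp$ we set $C_t:=0$ for $t<1$ and $C_t:=C$ for $t\ge1$. Then $C_t=C$ for $t\ge\max\{1,\|f\|_\infty\}$.

\emph{Step 2: the matrix $W$.} For every $\mu>0$,
\[
 \int_0^\infty\mu^2\min\{1,(t/\mu)^N\}\,\frac{dt}{t^3}=\frac1{N-2}+\frac12=\frac\nu2 .
\]
By the singular value decomposition of $f$, this implies $\int_0^\infty f^*V_t^{-1}f\,t^{-3}dt\le\frac\nu2I$ on $\ie\mb R$. Lemma~\ref{lem:hank}(b) now yields, for all $y\in\mb R^n$,
\begin{equation}\label{eq:sq}
 \int_0^\infty y^\top PY_{C_t^\top C_t}Py\,\frac{dt}{t^3}
 \le\int_0^\infty\|\Omega_tfu_y\|_2^2\,\frac{dt}{t^3}\le\frac\nu2\,y^\top Py .
\end{equation}
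The expression $\tr(PY_{K^\top K}P)^{1/2}=\|K(sI-A)^{-1}P\|_2$ is a norm of the restriction of $K$ to $\mc R$. So \eqref{eq:sq} and our choice on $\mc R^\perp$ show that
\[
 W:=\frac2\nu\int_0^\infty C_t^\top C_t\,\frac{dt}{t^3}
\]
converges. By \eqref{eq:sq} and the linearity of $W\mapsto Y_W$ we have $r(W)\le1$. Note that $W$ depends on $N$ but not on $q$.

\emph{Step 3: the matrix $M$.} As $q>2$, the integral
\[
 M_0:=\int_0^\infty(C-C_t)^\top(C-C_t)\,t^{q-3}\,dt
\]
converges. For $\alpha,\beta>0$ and vectors $v,w$ we have $\frac{\alpha\beta}{\alpha+\beta}|v+w|^2\le\alpha|v|^2+\beta|w|^2$. Thus, for $a>0$ and $x\in\mb C^n$,
\[
 \frac{at^{q-3}}{1+at^q}\,|Cx|^2\le at^{q-3}|(C-C_t)x|^2+t^{-3}|C_tx|^2 .
\]
Integration over $t$, with the substitution $u=at^q$ on the left, gives
\[
 a^\theta\frac{\pi\theta}{2\sin\pi\theta}\,|Cx|^2\le a\,x^*M_0x+\frac\nu2\,x^*Wx .
\]
We divide by $a^\theta$ and take the infimum over $a$. The result is
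\[
 |Cx|^2\le\frac{2\sin\pi\theta}{\pi\theta(1-\theta)}
 \Bigl(\frac{1-\theta}{\theta}\,x^*M_0x\Bigr)^{\theta}\Bigl(\frac\nu2\,x^*Wx\Bigr)^{1-\theta}.
\]
Euler's product for the sine shows that
\[
 \frac{\sin\pi\theta}{\pi\theta(1-\theta)}
 =\prod_{k\ge1}\Bigl(1+\frac{\theta(1-\theta)}{k(k+1)}\Bigr)\le e^{\theta(1-\theta)}.
\]
Hence $(W,M)$ is $q$-admissible for $M:=\nu^{q/2-1}e^{1-\theta}(q-2)M_0$.

\emph{Step 4: the size of $M$.} At a point of $\ie\mb R$ let $\xi_1,\dots,\xi_p$ be orthonormal eigenvectors of $ff^*$ with eigenvalues $\mu_k^2$. Then $|\Omega_t\xi_k|=(t/\mu_k)^{N/2}$ whenever $\mu_k>t$. Therefore
\[
 \sum_k\mu_k^2\,|(I-\Omega_t)\xi_k|^2\le t^2\sum_k|(I-\Omega_t)\xi_k|^2
 +\sum_{\mu_k>t}(\mu_k^2-t^2)\bigl(1+(t/\mu_k)^{N/2}\bigr)^2 .
\]
We integrate over $\ie\mb R$ and apply Lemma~\ref{lem:cut} to the first sum on the right. This gives $\|(I-\Omega_t)f\|_2^2\le t^2\int\sum_k\psi(\mu_k(f)/t)$, where $\psi(x):=0$ for $x\le1$ and
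\[
 \psi(x):=x^{-N}-1+N\log x+(x^2-1)(1+x^{-N/2})^2\qquad\text{for }x>1 .
\]
By \eqref{eq:Ct} we have $\tr(M_0P)\le\int_0^\infty\|(I-\Omega_t)f\|_2^2\,t^{q-3}dt$. Substituting $x=\mu_k/t$, we obtain
\begin{equation}\label{eq:trace}
 \tr(MP)\le\nu^{q/2-1}e^{1-\theta}(q-2)\,J\,\|f\|_q^q,\qquad
 J:=\int_1^\infty\psi(x)\,x^{-q-1}\,dx .
\end{equation}

\emph{Step 5: the constants.} For $N=4$ we have $\nu=2$ and $\psi(x)=x^2-x^{-2}+4\log x$ for $x>1$. So $J=\frac4{q^2-4}+\frac4{q^2}$, and the constant in \eqref{eq:trace} equals
\[
 \lambda_q:=2^{q/2}\,e^{1-\theta}\,\frac{\theta(2-\theta^2)}{1+\theta}.
\]
Using $e^\theta\ge1+\theta+\theta^2/2$ and $e<11/4$ we find
\begin{align*}
 4\bigl[(1+\theta)e^\theta-e\,\theta(2-\theta^2)\bigr]
 &\ge4-14\theta+6\theta^2+13\theta^3\\
 &=13\theta\bigl(\theta-\tfrac12\bigr)^2+\bigl(19\theta^2-\tfrac{69}4\theta+4\bigr)>0,
\end{align*}
since the last quadratic has a negative discriminant. Thus $\lambda_q<2^{q/2}$, which proves (a).

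For $N=q$ we have $\nu^{q/2-1}\le e$. The bound $(1+x^{-q/2})^2\le4$ gives $J\le\frac1{2q}+\frac8{q(q-2)}$, that is, $(q-2)J\le\frac12(1+7\theta)$. So the constant in \eqref{eq:trace} is at most $\frac12e^{2-\theta}(1+7\theta)\le\frac72e^{8/7}<11$. This proves (b).
\end{proof}

\begin{cor}\label{cor:large}
Let $2<q<\infty$. If $(W,M)$ is $q$-admissible and $\tr(MP)$ is sufficiently close to its infimum over all $q$-admissible pairs, then $S_{(1-\theta)W}$ solves \textup{(AP$_q$)} with $c=\min\{2,(15q)^{1/q}\}$.
\end{cor}
\begin{proof}
Lemma~\ref{lem:bound} with $a=1-\theta$ and $b=\theta$ gives
\begin{equation}\label{eq:cert}
 \|G-\Fkt{S_{(1-\theta)W}}\|_q^q\le\kappa_q\tr(MP),\qquad
 \kappa_q:=\theta^{-1}(1-\theta)^{1-q/2}.
\end{equation}
We have $\kappa_q\le eq/2$, and $\kappa_q\le2^{q/2}$ because $\theta^{-\theta}(1-\theta)^{\theta-1}\le2$. By Theorem~\ref{thm:key}, the infimum of $\tr(MP)$ is at most $\min\{\lambda_q,11\}\,d_q^q$. Also $d_q>0$, since $G\neq0$ and $\Pi_-$ is bounded on $L_q$. The claim follows from the strict inequalities $2^{q/2}\lambda_q<2^q$ and $11e/2<15$.
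\end{proof}

\begin{cor}\label{cor:red}
Let $f\in\mc F$, $\gamma\in(\sigma_1,\infty]$ and $\eps:=1-\sigma_1^2/\gamma^2$. Then there is $W'\geq0$ with $r(W')<1$ such that
\[
 \|G-\Fkt{S_{W'}}\|_\infty\le\gamma,\qquad
 \|G-\Fkt{S_{W'}}\|_q\le2\eps^{-1/2}\|f\|_q\quad\text{for all }q\in[2,\infty].
\]
\end{cor}
\begin{proof}
Take $W$ from Theorem~\ref{thm:key}(a) and put $W':=\gamma^{-2}C^\top C+\frac\eps2W$. Then $r(W')\le1-\frac\eps2$, and the first bound follows from Lemma~\ref{lem:central}. Lemma~\ref{lem:bound} with $a=b=\eps/2$ gives the second bound for $2<q<\infty$. Both functions lie in $L_2\cap L_\infty$, so we can let $q\to2$ and $q\to\infty$.
\end{proof}

\subsection{\texorpdfstring{One approximation for all $q\in[2,\infty]$}{One approximation for all q at least 2}}

It remains to find one $f\in\mc F$ that is near-best for all $q\geq2$. By Corollary~\ref{cor:red}, it need not be rational. Statements of this kind belong to the theory of quotient couples \cite{Pis,Jan}. We give a proof in order to get an explicit constant. The choice of the levels $a_j$ is a standard device of real interpolation \cite{BK}.

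\begin{lem}\label{lem:sim}
There is $f_*\in\mc F$ with $\|f_*\|_q\le7d_q$ for all $q\in[2,\infty]$.
\end{lem}
\begin{proof}
All functions in this proof are real. Let $\mc B$ be the closure in $L_2$ of the convex symmetric set $\{\Pi_-g;\ g\in L_2,\ \|g\|_\infty\le1\}$.

We first claim that for $a>0$ and $\Delta\in a\mc B$ there is $F\in H_2$ with
\begin{equation}\label{eq:lift}
 \|\Delta+F\|_\infty\le\tfrac76a,\qquad\|F\|_2^2\le\tfrac{36}{13}\|\Delta\|_2^2 .
\end{equation}
By weak compactness it suffices to prove this for a dense set of $\Delta$. Rational functions are $L_2$-dense in $\{g\in L_2;\ \|g\|_\infty\le a\}$. Indeed, we may take $g$ continuous with compact support and $\|g\|_\infty<a$, and then approximate $(1+\omega^2)g(\ie\omega)$ uniformly by rational functions. So let $\Delta=\Pi_-g$ with such a rational $g$. We realize $\Delta$ by an antistable system with output matrix $K$. For this system $r(K^\top K)\le a^2$ by Lemma~\ref{lem:hank}(b). Lemma~\ref{lem:central} with $W=(\frac6{7a})^2K^\top K$ gives an $F$ with $\|\Delta+F\|_\infty\le\frac76a$ and $\|\Delta\|_2^2+\|F\|_2^2\le\frac{49}{13}\|\Delta\|_2^2$. This proves \eqref{eq:lift}.

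For $t\ge0$ let $G_t$ be the point of $t\mc B$ nearest to $G$, and put $\delta(t):=\|G-G_t\|_2$. The function $\delta$ is convex and nonincreasing. By Lemma~\ref{lem:central} with $W=t^{-2}C^\top C$, it vanishes for $t>\sigma_1$. Every $\Delta\in t\mc B$ satisfies $\|\Pi_-(\Delta u)\|_2\le t\|u\|_2$ for $u\in H_2\cap H_\infty$, so $\bigcap_{t>0}t\mc B=\{0\}$. Hence $G_t\to0$ weakly as $t\to0$. It follows that $\delta$ is continuous on $[0,\infty)$, with $\delta(0)=\|G\|_2>0$.

Put $a_0:=\sigma_1$ and write $\delta_j:=\delta(a_j)$. As long as $a_j>0$, define
\[
 a_{j+1}:=\sup\bigl(\{0\}\cup\{t\in(0,a_j/2];\ \delta(t)\ge2\delta_j\}\bigr).
\]
If $a_{j+1}>0$, then $\delta_{j+1}\ge2\delta_j$. This cannot hold for all $j$, since then $\delta_j\to\|G\|_2>0$. So $a_\ell=0$ for some $\ell$. By continuity, for each $j<\ell$,
\begin{equation}\label{eq:alt}
 a_j=2a_{j+1}\qquad\text{or}\qquad\delta_{j+1}\le2\delta_j .
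\end{equation}

The functions $\Delta_j:=G_{a_j}-G_{a_{j+1}}$, $0\le j<\ell$, add up to $G$, and $\Delta_j\in\frac32a_j\mc B$. The nearest point map onto $a_j\mc B$ is nonexpansive and fixes $G_{a_{j+1}}$, so $\|\Delta_j\|_2\le\delta_{j+1}$. Choose $F_j$ for $\Delta_j$ by \eqref{eq:lift}, and put $f_*:=\sum_j(\Delta_j+F_j)\in\mc F$. For $0\le k\le\ell$ let $g_k:=\sum_{j\ge k}(\Delta_j+F_j)$. Then $f_*-g_k=(G-G_{a_k})+\sum_{j<k}F_j$ is an orthogonal sum of two terms. Therefore
\[
 \|g_k\|_\infty\le\tfrac72a_k,\qquad
 \|f_*-g_k\|_2^2\le\delta_k^2+\tfrac{36}{13}\Bigl(\sum_{j\le k}\delta_j\Bigr)^2 .
\]
Let $t\in[a_{j+1},a_j]$. Then $\delta_j\le\delta(t)$ and $\sum_{i\le j}\delta_i\le2\delta_j$. We take $k=j$ in the first case of \eqref{eq:alt} and $k=j+1$ in the second. In both cases
\[
 \|g_k\|_\infty\le7t,\qquad
 \|f_*-g_k\|_2^2\le\bigl(4+\tfrac{36\cdot16}{13}\bigr)\delta_j^2\le49\,\delta(t)^2 .
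\]
For $t\ge a_0$ the same conclusion holds with $k=0$.

For $f\in L_2$ put $\tau_f(t):=\int\sum_k(\mu_k(f)-t)_+^2$. This is the squared $L_2$-distance from $f$ to the set $\{\|g\|_\infty\le t\}$, and the nearest point is obtained by truncating the singular values. We have shown that
\[
 \tau_{f_*/7}(t)\le\delta(t)^2\le\tau_f(t)\qquad\text{for all }t\ge0\text{ and }f\in\mc F .
\]
The values $t=0$ and $t=\sigma_1$ give the assertion for $q=2$ and $q=\infty$. For the other $q$ it follows from $\|f\|_q^q=\frac12q(q-1)(q-2)\int_0^\infty\tau_f(t)\,t^{q-3}dt$.
\end{proof}

We now return to general descriptor systems and collect the results.

\begin{thm}\label{thm:main}
Let $S\in\mb S^0_{n,p,m}$.
\begin{enumerate}[(a)]
\item For every $q\in[1,\infty]$ there is a stable $\wt S$ of order at most $n$ with $\|\Fkt S-\Fkt{\wt S}\|_q\le c_qd_q$, where
\[
 c_q:=\begin{cases}
 4^{1-1/q},&1\le q\le\frac43,\\
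 2^{|1-2/q|},&\frac43\le q\le4,\\
 \min\{2,(15q)^{1/q}\},&4<q<\infty,\\
 1,&q=\infty .
 \end{cases}
\]
In particular, $c_q\le2$ for all $q$, and $c_1=c_2=c_\infty=1$.
\item For every stable $\wh S$ there is a stable $\wt S$ of order at most $n$ with
\[
 \|\Fkt S-\Fkt{\wt S}\|_q\le2\,\|\Fkt S-\Fkt{\wh S}\|_q\qquad\text{for all }q\in[2,\infty].
\]
\item For every $\gamma\in(d_\infty,\infty]$ there is a stable $\wt S$ of order at most $n$ with $\|\Fkt S-\Fkt{\wt S}\|_\infty\le\gamma$ and
\[
 \|\Fkt S-\Fkt{\wt S}\|_q\le\frac{14}{\sqrt{1-d_\infty^2/\gamma^2}}\;d_q\qquad\text{for all }q\in[2,\infty].
\]
\end{enumerate}
\end{thm}
\begin{proof}
If $\Fkt{S_-}=0$, take $\wt S=S_+$. Otherwise we use the reduction after Theorem~\ref{thm:koe}. Part (a) combines Theorem~\ref{thm:small}, Corollary~\ref{cor:large} and, for $q=\infty$, Theorem~\ref{thm:koe}. For (b) let $f:=\Fkt S-\Fkt{\wh S}$. If $f$ is strictly proper, then $f\in\mc F$ and we apply Corollary~\ref{cor:red} with $\gamma=\infty$. If not, then $\|f\|_q=\infty$ for all finite $q$, and an optimal $RH_\infty$-approximation suffices. Part (c) is Corollary~\ref{cor:red} for the function $f_*$ of Lemma~\ref{lem:sim}.
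\end{proof}

\section{Application}\label{sec:app}

\subsection*{Algorithm}

For a fixed $q\in(2,\infty)$ the cut-off functions are needed only in the proof. The approximation itself comes from a convex program, because by the weighted inequality of the arithmetic and geometric means, \eqref{eq:adm} is equivalent to \eqref{eq:lmi} below. We state the steps in descriptor form. They arise from Definition~\ref{def:gram} and \eqref{eq:SW} by substituting $A=E_-^{-1}A_-$, $B=E_-^{-1}B_-$ and $Y_W=E_-^\top YE_-$, and by multiplying the pencil and the output matrix by $E_-^\top$ from the right.

\medskip\noindent
\textbf{Input:} $S\in\mb S^0_{n,p,m}$ and $q\in(2,\infty)$, $\theta=2/q$.

\noindent
\textbf{Output:} a stable system $\wt S$ of order at most $n$.
\begin{enumerate}
\item Compute $S_+$ and $S_-$ as in \cite{Koe}, and solve $A_-PE_-^\top+E_-PA_-^\top=B_-B_-^\top$. If $C_-P=0$, return $S_+$.
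\item Minimize $\tr(MP)$ over real symmetric $Y$ and $M\ge0$ subject to
\begin{gather}
 W:=A_-^\top YE_-+E_-^\top YA_-\ge0,\qquad PE_-^\top YE_-P\le P,\notag\\
 C_-^\top C_-\le\theta\lambda^{\theta-1}M+(1-\theta)\lambda^\theta W\quad\text{for all }\lambda>0.\label{eq:lmi}
\end{gather}
\item With $Z:=(1-\theta)E_-^\top Y$ and $Q:=PE_-^\top$, return
\[
 \wt S:=S_+\oplus\bigl(E_-^\top-ZE_-Q,\ -A_-^\top-ZA_-Q,\ ZB_-,\ -C_-Q,\ 0\bigr).
\]
\end{enumerate}

Every feasible point in step 2 gives a stable system with the error bound \eqref{eq:cert}, and the error vanishes at infinity. If step 2 is solved accurately enough, the error is at most $\min\{2,(15q)^{1/q}\}\,d_q$. If $\theta=j/k$ is rational, then \eqref{eq:lmi} says that
\[
 jM-k\,x^{2(k-j)}C_-^\top C_-+(k-j)\,x^{2k}W\ge0\qquad\text{for all }x\in\mb R .
\]
A matrix polynomial in one variable is positive semidefinite on $\mb R$ exactly if it is a sum of squares. So in this case step 2 is a finite semidefinite program. For $q<\frac43$ and for parts (b) and (c) of Theorem~\ref{thm:main} we prove existence only and give no finite algorithm.

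\subsection*{Examples}

The first example shows that the freedom in $W$ is needed. Fix $q\in(2,\infty)$ and a scalar antistable system with strictly proper transfer function $G_1\ne0$. Consider the block diagonal system with
\[
 G=\operatorname{diag}(G_1,G_2),\qquad G_2(s):=\frac{2\kappa\eta}{s-\eta},\qquad\kappa,\eta>0 .
\]
The Hankel singular value of $G_2$ is $\kappa$, while $\|G_2\|_q\to0$ as $\eta\to0$. Let $\kappa\to\infty$, and let $\eta\to0$ so fast that $\|G_2\|_q\to0$. Then $d_q(G)\le d_q(G_1)+o(1)$. Every central solution, given by $W=\gamma^{-2}C^\top C$ with $\gamma\in(\sigma_1,\infty]$, is block diagonal. Its first block tends to $0$ in $L_q$, uniformly in $\gamma$, because $\gamma>\kappa$. Its error is therefore at least $\|G_1\|_q-o(1)$.

The supremum of $\|G_1\|_q/d_q(G_1)$ is the norm of $\Pi_-$ on the real scalar functions in $L_q$. Every scalar $f$ is $f_1+\ie f_2$ with real $f_1,f_2$ of no larger norm. So this supremum is at least half of the norm $1/\sin(\pi/q)$ found in \cite{HV}. Hence the stable part and all suboptimal systems of \cite{Koe} can miss $d_q$ by a factor larger than $q/(2\pi)$, whereas Theorem~\ref{thm:main} gives at most $2$.

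The second example shows the limits of Theorem~\ref{thm:main}(a). Part (a) below is classical, compare \cite{MR}.

\begin{thm}\label{thm:sharp}
Let $S=(1,1,1,1,0)$, so that $G(s)=1/(s-1)$.
\begin{enumerate}[(a)]
\item For $q\in(1,\infty)\setminus\{2\}$, no stable system of any order has the error $d_q$.
\item For all sufficiently large $q<\infty$, every stable system of order at most $1$ has an error larger than $q^{1/(6q)}d_q$.
\end{enumerate}
Hence the smallest factor that can replace $c_q$ in Theorem~\ref{thm:main} is $1+\Theta(\log q/q)$ as $q\to\infty$.
\end{thm}
\begin{proof}
The map $f\mapsto h:=2\frac{s-1}{s+1}f$ takes the errors in $L_q$ of stable systems bijectively to the functions $h\in RH_q$ with $h(1)=1$, and $\|h\|_q=2\|f\|_q$.

(a) Every $h\in H_q$ with $h(1)=1$ is a Blaschke product times $k^{2/q}$, where $k\in H_2$ has no zeros. Thus $1\le|k(1)|^2\le\frac12\|k\|_2^2=\frac12\|h\|_q^q$. Equality holds exactly for $h=(2/(s+1))^{2/q}$. Since rational functions are dense in $H_q$, we get $(2d_q)^q=2$. The minimizer is not rational because $2/q$ is not an integer.

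(b) A stable system of order at most $1$ with finite error has a transfer function $b/(s+a)$ with $a>0$. So $h=h_1h_2$ with
\[
 h_1(s)=1+\tau\,\frac{1-s}{1+s},\qquad h_2(s)=\frac{1+a}{s+a},\qquad\tau\in\mb R .
\]
Suppose that $\|h\|_q^q\le2q^{1/6}$ along a sequence $q\to\infty$, where $a$ and $\tau$ depend on $q$. Write $u=\omega^2$.

The Cauchy--Schwarz inequality gives $|h_1(\ie\omega)|^2\ge4u/(1+u)^2$. As a function of $a$, the value $|h_2(\ie\omega)|^2$ first increases and then decreases. So for $a\le9$ it is at least $\min\{1/u,\,100/(81+u)\}$. Then $|h|^2\ge1.1$ for $0.7\le u\le0.8$, which is impossible for large $q$. Hence $a>9$, and $|h_2|^2\ge1+1/a$ for $|\omega|\le3$.

Next, $\Re h_1=1+\tau\frac{1-u}{1+u}\ge1+\frac35|\tau|$. This holds for $|\omega|\le\frac12$ if $\tau\ge0$, and for $2\le\omega\le3$ if $\tau<0$. Therefore
\[
 \bigl(1+\tfrac35|\tau|\bigr)^q\,(1+1/a)^{q/2}\le2\pi\|h\|_q^q\le4\pi q^{1/6}.
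\]
It follows that $q|\tau|\le(\frac5{18}+o(1))\log q$ and $a\ge q^{1-o(1)}$. For $\omega^2\le2a$ we have $|h_2|\ge1$ and $|h_1|\ge1-|\tau|$. Thus
\[
 \|h\|_q^q\ge\frac{\sqrt{2a}}{\pi}\,(1-|\tau|)^q\ge q^{2/9-o(1)},
\]
which contradicts $\|h\|_q^q\le2q^{1/6}$.
\end{proof}

\end{document}
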